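\documentclass[reprint,aps,pre]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\xd}{x_{\downarrow}}
\newcommand{\xu}{x_{\uparrow}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nout}{N_{\rm out}}
\renewcommand{\d}{\mathrm{d}}

\begin{document}

\title{Time-Optimal Mixing of Noise-Free Energy Loads by Broadcast Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast an ensemble of noise-free, memoryless thermostatic loads can be desynchronized. The loads switch only at or beyond the edges of their comfort zone, at broadcast rates that may include instantaneous pulses. Let $\eps\ll1$ be the largest relative lengthening of the period $\tau$ that comfort allows. For identical loads with known, non-expanding thermal dynamics, the minimal mixing time from a phase distribution of discrepancy $D$ is $\tau[D/\eps+O(\log(1/\eps))]$. Individual control of the loads cannot do better, and in an infinite ensemble feedback on the total consumption attains this time. The worst-case value, $D=1$, is attained \emph{without any measurement}; for constant heating and cooling speeds the steady state is then reached exactly. For unknown, heterogeneous loads in a bounded class, a single open-loop schedule with mean switching delay at most $1/r$ brings the discrepancy below any fixed tolerance in time $O(r)$. This order is optimal. The Mean Field Control of M\'etivier and Chertkov needs, in their model, a worst-case time of order at least $r^2$.
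\end{abstract}

\maketitle

\section{Introduction}

The subject of this manuscript is the shortest time in which a large ensemble of thermostatic loads can be mixed. A demand response event leaves the loads bunched along their on/off cycle, and their total consumption then oscillates \cite{IS}. The aggregator in charge faces two competing requirements: (a) restore the steady state quickly, and (b) keep every temperature close to the comfort zone.

We work in the setting of \cite{CC,MLC,MC}: 1) A load is an air conditioner with deterministic thermal dynamics. 2) It never switches inside its comfort zone. 3) After leaving the zone it switches at a rate chosen by the aggregator. 4) All loads receive the same rates and have no memory beyond their temperature and mode.

Randomized switching is a known remedy for synchronization \cite{AK,CC}, and broadcast rates have also been studied as an actuator \cite{TWL}. With a constant rate $r$, a fraction $\Nout\simeq4/(r\tau)$ of the loads is outside the zone. Mixing is then diffusive, with relaxation time $r^2\tau^3/(16\pi^2)$ for large $r\tau$ \cite{MLC}. Diversity of the loads speeds it up when enough diversity is present \cite{MLC}. M\'etivier and Chertkov \cite{MC} introduced Mean Field Control (MFC), in which the rates depend on the total consumption. They found that the consumption can relax much faster than the distribution, an effect they called super-relaxation. The distribution itself retains slow ``ghost'' modes that the meter does not see \cite{MC,LMOC}. Other schemes leave this setting by giving the loads memory or forcing switches inside the zone \cite{SKB,BS}.

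We solve the underlying optimization problem to leading order. The optimal mixing is \emph{ballistic}: its time is inversely proportional to the discomfort rather than to its square. Theorem~\ref{th:limit} gives a speed limit for all controls that do not switch inside the zone. For identical, known loads, Theorem~\ref{th:blind} attains its worst-case value, with the sharp constant, by an open-loop broadcast. Theorem~\ref{th:meter} attains it for each initial distribution by using the meter. Theorem~\ref{th:univ} attains the optimal order for a whole bounded class of loads at once, with neither a meter nor a model.

The quadratic gain is of the kind known for lifted Markov chains \cite{DHN,CLP,ATS}, where it comes from adding memory to the walker. Our loads have no memory to add. Instead, the broadcast stores one bit in the \emph{timing} of each load, and this bit selects one of two cycle lengths. We borrow the green wave from traffic engineering, and from control theory the fact that a sampled relay can have several limit cycles \cite{GV}.

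\subsection{Model}

A load has a temperature $x$ and a mode $\sigma=\uparrow$ (on) or $\downarrow$ (off), with $\dot x=f_\sigma(x)$. We assume throughout that
\begin{equation}
\begin{gathered}
f_\uparrow,f_\downarrow\in C^1(\mathbb R)\ \text{are non-increasing},\\
f_\uparrow<0<f_\downarrow\ \text{on the comfort zone }[\xd,\xu].
\end{gathered}\label{eq:hyp}
\end{equation}
This covers Newton's law of cooling with any duty cycle. It also covers constant speeds, including the \emph{basic model} $f_\downarrow=-f_\uparrow=v$ of \cite{MC}.

We call the two edges of the zone \emph{gates}, $i=1,2$. A load \emph{arrives} at a gate from inside, \emph{waits} a time $u\ge0$ while moving outward, switches, and \emph{returns} to the gate after a further time $\varphi_i(u)$. The excursion lasts
\begin{equation}
\psi_i(u)\doteq u+\varphi_i(u).
\end{equation}
The derivative $\varphi_i'(u)$ is the ratio of the outward to the inward speed at the switching temperature. By Eq.~\eqref{eq:hyp}, $\varphi_i$ is therefore $C^2$, increasing and concave, and the numbers $c_i\doteq\varphi_i'(0)$ satisfy
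\begin{equation}
c_1c_2=\frac{|f_\uparrow(\xd)|}{|f_\uparrow(\xu)|}\,\frac{f_\downarrow(\xu)}{f_\downarrow(\xd)}\le1 .\label{eq:c1c2}
\end{equation}
For constant speeds, $\varphi_i(u)=c_iu$ and $c_1c_2=1$.

A \emph{broadcast} prescribes a rate $r_i(t)$ at which the loads waiting at gate $i$ switch, independently of one another. A gate is \emph{closed} if $r_i=0$ and \emph{open} if $r_i=\infty$. Two open gates give the ordinary thermostat. We also allow a \emph{pulse} of strength $p$, which switches each waiting load with probability $p$. A \emph{full} pulse has $p=1$. A broadcast is \emph{open-loop} if it is fixed in advance.

The ordinary thermostat cycles with a period $\tau$, which defines a phase $\Theta\in\mathbb R/\tau\mathbb Z$. We freeze the phase during excursions, so that
\begin{equation}
\Theta(t)=\Theta(0)+t-\xi(t),\quad \mathbb E\,\xi(t)=\int_0^t\Nout\,\d t'.\label{eq:phase}
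\end{equation}
Here the \emph{lag} $\xi(t)$ is the time spent outside the zone. We take the ensemble to be infinite, so $\Nout(t)$ and the consumption $N_\uparrow(t)$ are the probabilities of being outside and of being on. All loads start in the zone, where the ordinary thermostat brings them, with an arbitrary phase law $\mu_0$.

Let $\mu_t$ be the law of $\Theta(t)$. The steady state is the uniform law $\Pi$. We measure the distance to it in total variation (TV), or by the discrepancy
\begin{equation}
D(\mu)\doteq\sup_{\text{arcs }I}\big(\mu(I)-|I|/\tau\big)\le\|\mu-\Pi\|_{\rm TV}.
\end{equation}
Passing to complementary arcs shows that $D$ bounds deviations of both signs. Once all loads are in the zone and the gates are left open, $D$ bounds the deviation of $N_\uparrow$ from its steady value at all later times.

Comfort is expressed by a small maximal temperature overshoot $\delta$. Let $W_i$ be the wait that produces this overshoot at gate $i$. A control is \emph{admissible} if no wait exceeds the corresponding $W_i$. Our small parameter is
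\begin{equation}
\eps\doteq(\Delta_1+\Delta_2)/\tau,\qquad\Delta_i\doteq\psi_i(W_i).
\end{equation}
In the basic model $\eps=2\delta/(\xu-\xd)$. Constants $c,C>0$ and those implicit in $O(\cdot)$ depend only on the load, unless stated otherwise.

\section{Analysis of the Mixing Time}

\subsection{Speed Limit}

\begin{theorem}\label{th:limit}
Consider any control under which loads switch only while waiting at a gate. It may observe and address each load individually, and the loads may have memory. Put $G=\max\{D(\mu_0)-D(\mu_T),0\}$. Then
\begin{equation}
\int_0^T\Nout\,\d t\ge\frac{\tau G^2}{2}.\label{eq:lim1}
\end{equation}
If the control is admissible, then
\begin{equation}
T\ge\tau\,(G/\eps-1).\label{eq:lim2}
\end{equation}
Finally, if $N^0_\uparrow$ is the consumption under the ordinary thermostat, then
\begin{equation}
\int_T^{T+\tau}|N_\uparrow-N^0_\uparrow|\,\d t\le2\int_0^{T+\tau}\Nout\,\d t.\label{eq:lim3}
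\end{equation}
\end{theorem}

\begin{proof}
Loads that start in an arc $I$ and have $\xi(T)\le y$ end in an arc of length $|I|+y$. Hence $\mu_0(I)-\mathbb P(\xi(T)>y)\le(|I|+y)/\tau+D(\mu_T)$, which gives
\[
\mathbb P(\xi(T)>y)\ge G-y/\tau .
\]
Integrating over $0\le y\le G\tau$ proves Eq.~\eqref{eq:lim1}. Each gate is visited at most $T/\tau+1$ times, so an admissible control has $\xi(T)\le\eps(T+\tau)$. Taking this value for $y$ proves Eq.~\eqref{eq:lim2}.

At a time $t\le T+\tau$, a load and its uncontrolled copy can differ in mode only if the arc of length $\xi(T+\tau)$ ending at $\Theta(0)+t$ contains a gate. Within one period such times have measure at most $2\xi(T+\tau)$. Taking expectations proves Eq.~\eqref{eq:lim3}.
\end{proof}

Eq.~\eqref{eq:lim3} shows that super-relaxation has a speed limit too. In the basic model, let all loads start on, with uniform temperatures, as in the simulations of \cite{MC}. Then $|N^0_\uparrow-1/2|$ has mean $1/4$ over a period. Holding $|N_\uparrow-1/2|\le1/8$ for one period therefore requires $\int\Nout\,\d t\ge\tau/16$, however small the stationary value of $\Nout$ is.

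\subsection{Mean Field Control is Diffusive}

The MFC of \cite{MC} uses the rates $g(N_\uparrow)$ and $g(1-N_\uparrow)$, with $g(1/2)=r$. The next statement is the nonlinear form of the ghost-mode observation of \cite{MC,LMOC}.

\begin{proposition}\label{pr:mfc}
In the basic model, consider any well-posed feedback that broadcasts $r$ to both gates as long as the meter has read $1/2$. Let $\mu_0$ consist of two equal antipodal point masses. If $r\tau$ is large, then $D(\mu_t)\ge1/4$ for $t\le c\,r^2\tau^3$, with an absolute constant $c$.
\end{proposition}

\begin{proof}
The constant-rate evolution preserves the symmetry that reflects the temperature and exchanges the modes. It thus has $N_\uparrow\equiv1/2$ and is the closed-loop solution. Its excursions are independent exponential variables of mean $m=2/r$. Let $\Sigma_k$ be their partial sums.

The number $k$ of arrivals up to time $t$ is at most $n=\lfloor2t/\tau\rfloor+1$. It satisfies $|k-2(t-\xi)/\tau|\le1$ and $\Sigma_{k-1}\le\xi\le\Sigma_k$, with $\Sigma_{-1}=0$. For $t\le cr^2\tau^3$, Kolmogorov's inequality gives $\max_{j\le n}|\Sigma_j-jm|\le\tau/32$ with probability at least $3/4$. On this event $\xi$ is within $\tau/32+2m\le\tau/16$ of $2mt/(\tau+2m)$. So an arc of length $\tau/8$ carries mass at least $3/8$.
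\end{proof}

\section{Optimal Broadcasts}

In this section the loads are identical and their dynamics is known.

\begin{theorem}\label{th:blind}
For all sufficiently small $\eps$ and every $\zeta\in(0,1)$, there is an admissible open-loop broadcast of duration
\begin{equation}
T\le\tau\Big(\frac1\eps+C\log\frac1{\eps\zeta}\Big)\label{eq:blind}
\end{equation}
with the following properties for every $\mu_0$.

(i) At time $T$ all loads are in the zone, and $\|\mu_T-\Pi\|_{\rm TV}\le\zeta$. For constant speeds $\mu_T=\Pi$ exactly, so one may take $\zeta=1/2$ in Eq.~\eqref{eq:blind}.

(ii) At all times $\xi(t)=Y(t)+O(\eps)$, where $Y(t)$ is independent of $\Theta(0)$.

(iii) $\int_0^T\Nout\,\d t=\tau/2+O(\eps)$.
\end{theorem}

\begin{theorem}\label{th:meter}
For the same $\eps$ and $\zeta$, there is an admissible broadcast that uses only exact readings of $N_\uparrow$ and has the following property. For every $\mu_0$ it ends, with all loads in the zone and $\|\mu_T-\Pi\|_{\rm TV}\le\zeta$, at a time
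\begin{equation}
T\le\tau\Big(\frac{D(\mu_0)}\eps+C\log\frac1{\eps\zeta}\Big).
\end{equation}
\end{theorem}

Together with Eq.~\eqref{eq:lim2}, Theorem~\ref{th:meter} determines the least time needed to come within TV distance $\eps$ of the steady state:
\begin{equation}
T_{\rm opt}(\mu_0)=\tau\big[D(\mu_0)/\eps+O(\log(1/\eps))\big].\label{eq:opt}
\end{equation}
A point mass has $D=1$. With $\zeta=\eps$, the open-loop broadcast thus minimizes, to leading order, both the worst-case time and the worst-case total discomfort.

Property (ii) says that this broadcast does not synchronize the ensemble on the way. Up to displacements $O(\eps)$, the law $\mu_t$ is an average of rotations of $\mu_0$. Hence $D(\mu_t)\le D(\mu_0)+C\eps$. If $\mu_0\le\rho\Pi$, then also $\Nout(t)\le C\rho\eps$, and the peak consumption exceeds the uncontrolled peak by at most $C\rho\eps$.

\subsection{Packets}

Set $\tau=1$ and number the gates so that $\Delta_1\le\Delta_2$. We read time at gate~2 on a clock that is set back by the travel time from gate~1. A load returning to gate~1 at time $s$ then arrives at gate~2 at time $s$. A load returning to gate~2 at time $s$ arrives at gate~1 at time $s+1$. A \emph{round} with waits $u_1,u_2$ maps the arrival time at gate~1 by
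\begin{equation}
a\mapsto a+1+\psi_1(u_1)+\psi_2(u_2).
\end{equation}
The first arrival lies in $(0,1]$, and its law is a reflection of $\mu_0$. Gates are open unless stated otherwise.

Define
\begin{gather*}
M=\lceil1/\eps\rceil+1,\qquad\Lambda=1/M,\qquad\Lambda_i=\Delta_i\Lambda/\eps,\\
w_i=\psi_i^{-1}(\Lambda_i),\qquad\eta=\zeta\eps^3,\qquad\omega=4\max\{1,c_1\}\,\eta .
\end{gather*}
Then $\Lambda_1+\Lambda_2=\Lambda$, and $\Lambda_i$, $w_i$ and $\varphi_i(w_i)$ are all of order $\eps$. Since $\eps-\Lambda\ge\eps^2/2$, we have $W_i-w_i\ge c\eps^2$. Any wait of at most $w_i+O(\eta)$ is therefore admissible.

\begin{lemma}[Folding]\label{le:fold}
Partition $(0,1]$ into cells $(b-\ell,b]$ of length at most $2\eps$. There is an admissible open-loop broadcast of $n_0=O(\log(1/\eta))$ rounds, after which every load from the cell ending at $b$ arrives at gate~1 during $n_0+(b-\eta,b]$.
\end{lemma}

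\begin{proof}
Suppose that in some round the loads of a cell arrive during $(b-\ell,b]$, modulo 1. Close gate~1 on $(b-\ell,b-\ell+u)$, where $u=\min\{W_1/2,\psi_1^{-1}(\ell)\}\ge c\ell$. A delayed load returns between $b-\ell+u$ and $b-\ell+\psi_1(u)\le b$. The other loads pass during $[b-\ell+u,b]$. So in the next round $\ell$ can be replaced by $\ell-u/2$. The cells do not interfere with one another, and $\ell$ decreases geometrically.
\end{proof}

\begin{lemma}[Packets do not spread]\label{le:packet}
Let a reference load make a round with waits $u_1,u_2\ge\omega$. Let another load arrive at gate~1 with a time offset $e$, where $|e|\le2\eta$. It then arrives at each gate less than $\omega$ away from the reference load, provided the two are released at the same instants. Its next offset is at most $|e|$ in modulus, and it equals $e$ for constant speeds.
\end{lemma}

\begin{proof}
The offset at gate~2 is $e_2=\varphi_1(u_1-e)-\varphi_1(u_1)$, so $|e_2|\le c_1|e|<\omega$. The next offset at gate~1 is $\varphi_2(u_2-e_2)-\varphi_2(u_2)$. Now use Eq.~\eqref{eq:c1c2}.
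\end{proof}

\begin{lemma}[Unfolding]\label{le:unfold}
Suppose a load arrives at gate~1 at time $j\Lambda+e$, with $j$ uniform on $\{1,\dots,M\}$ and $|e|\le\eta_1=O(\eta)$. One admissible round makes its phase uniform up to $O(\eta/\eps)$ in TV. If the speeds are constant and $e$ is independent of $j$, the phase is exactly uniform.
\end{lemma}

\begin{proof}
For each $j$, close gate~1 on $(j\Lambda-2\eta_1,\,j\Lambda+2\eta_1+w_1)$ and apply a pulse of strength $\Lambda_1/\Lambda$ at time $j\Lambda+2\eta_1$. The load reaches gate~2 at time $b+e'$, with $|e'|\le\eta_2=O(\eta)$. Here either $b=j\Lambda$, and we put $\lambda=\Lambda_1$, or $b=j\Lambda+\Lambda_1$, and we put $\lambda=\Lambda_2$. The intervals $[b,b+\lambda]$ tile an interval of length 1, and each is selected with probability equal to its length.

Close gate~2 at time $b-2\eta_2$. Starting at $b+2\eta_2$, broadcast the hazard rate of the random time $V$ for which $z=\psi_2(V)$ is uniform on $[0,\lambda]$. We have $V\le\psi_2^{-1}(\lambda)\le w_2$ and $\lambda-\psi_2^{-1}(\lambda)\ge c\eps$. So the waits are admissible, these windows are disjoint, and all windows are over before any load comes around again.

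The load returns at time
\[
b+2\eta_2+V+\varphi_2(V+2\eta_2-e').
\]
As a function of $z$ this is $b+z+O(\eta)$, with derivative $1+O(\eta)$. Its conditional law is therefore within $O(\eta/\eps)$ of the uniform law on $[b,b+\lambda]$. For constant speeds the function is exactly $b+z$ plus a constant that depends only on $e$. Given $e$, the return time is then uniform on an interval of length 1.
\end{proof}

\subsection{Red and Green Waves}

The idea is that one periodic pattern of closures supports two kinds of traffic. Loads in the \emph{red wave} are stopped at every gate, and loads in the \emph{green wave} are never stopped. A green packet overtakes a red one while the latter is on its way back to the zone, when it does not respond to the broadcast.

\begin{proof}[Proof of Theorem~\ref{th:blind}]
Apply Lemma~\ref{le:fold} to $M$ equal cells and reset the clock. Each load now arrives within $\eta$ of a \emph{slot} $j_0\Lambda$, with $1\le j_0\le M$. For $1\le j<M(M+1)$, close
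\begin{equation}
\begin{aligned}
&\text{gate 1 on } j\Lambda+(-\omega,\,w_1),\\
&\text{gate 2 on } j\Lambda+\Lambda_1+(-\omega,\,w_2).
\end{aligned}\label{eq:red}
\end{equation}

\underline{Red wave.} A reference load in slot $j$ waits $w_1$ and then $w_2$. Its round lasts $1+\Lambda$, so it next arrives in slot $j+M+1$. By Lemma~\ref{le:packet} the whole packet follows it.

\underline{Green wave.} Let $\gamma=\varphi_2(w_2)/2$. Modulo $\Lambda$, all the intervals \eqref{eq:red} lie in $(-\omega,\Lambda-2\gamma)$. A load arriving at a time $-\gamma+O(\eta)$ modulo $\Lambda$ finds both gates open. Since $1=M\Lambda$, it does so in every later round.

\underline{Transfer.} Define $w_3<w_2$ by $\psi_2(w_3)=\Lambda_2-\gamma$. Add a pulse at gate~2 at each time $j\Lambda+\Lambda_1+w_3$. A red load released by this pulse completes its round early by $\gamma$. By Lemma~\ref{le:packet} it joins the green wave, with offset at most $\eta$. Give the pulse the strength
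\[
\frac1{M-k}\quad\text{if}\quad k(M+1)<j\le(k+1)(M+1),
\]
for $k=0,\dots,M-1$.

A red load visits the slots $j_0+k(M+1)$, so it meets these strengths in order, whatever $j_0$ is. The index $K$ of the round in which it turns green is therefore uniform on $\{0,\dots,M-1\}$ and independent of $\Theta(0)$.

All closures end before time $M+1$. During $(M+1,M+2]$ each load arrives exactly once at gate~1, at a time
\[
M+1+j\Lambda-\gamma+e,\qquad j\equiv j_0+K+1\pmod M,
\]
where $1\le j\le M$ and $|e|\le\eta$. The index $j$ is uniform and independent of $\Theta(0)$. For constant speeds, $e$ is still the offset left by the folding, so it is independent of $j$. Lemma~\ref{le:unfold} now gives (i), because $\eta/\eps=\zeta\eps^2$. The duration is $n_0+M+O(1)$.

Folding and unfolding contribute $O(\eps)$ to the lag, and each complete red round contributes $\Lambda+O(\eta)$. On the original clock, (ii) thus holds with
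\[
Y(t)=\Lambda\min\Big\{K,\frac{\max\{t-n_0,0\}}{1+\Lambda}\Big\}.
\]
Finally $\mathbb E\,\xi(T)=\Lambda(M-1)/2+O(\eps)$, which is (iii).
\end{proof}

\underline{Finite rates.} Infinite rates are not essential to this construction. Let $n$ be the total number of rounds, $h=c\eta/n$ with $c$ small, and $R=h^{-1}\log(n/\eta)$. Until the last window at each gate, replace the open state by the rate $R$. Replace a full pulse by the rate $R$, and any other pulse (these have $p\le1/2$) by the rate $-h^{-1}\log(1-p)$, each held for a time $h$. Cap the rate in Lemma~\ref{le:unfold} at $R$.

In the first round, a load arriving within $h$ of the end of a cell may now join the next cell, which is harmless. Otherwise, outside an event of probability $O(\eta)$, every release is late by at most $h$. This enlarges the packets by $O(h)$ per round, so the offsets stay below $2\eta$. The TV bound $\zeta$ and Eq.~\eqref{eq:blind} therefore hold with rates polynomial in $1/(\eps\zeta)$, if a fraction $\zeta$ of the loads is exempted from the comfort constraint.

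\subsection{Use of the Meter}

\begin{proof}[Proof of Theorem~\ref{th:meter}]
Put $\tau'=1+\psi_1(\omega)+\psi_2(\omega)$ and $\Lambda'=\tau'/M$. Define $w_i'=w_i+O(\eta)$ by $\psi_i(w_i')=\psi_i(\omega)+\tau'\Lambda_i$. Apply Lemma~\ref{le:fold} to the cells with right ends
\[
1-(M-j)\Lambda'=j/M+O(\eta),\qquad1\le j\le M.
\]
Reset the clock so that the packets arrive in the slots $j\Lambda'$.

From time $\Lambda'/2$ on, keep both gates closed except for four pulses per slot. Relative to $j\Lambda'$, gate~1 has a pulse of adjustable strength at $\omega$ and a full pulse at $w_1'$. Gate~2 has full pulses at $\psi_1(\omega)+\omega$ and at $\psi_1(w_1')+w_2'$.

A load released by the adjustable pulse has reference waits $(\omega,\omega)$ and moves to slot $j+M$. Any other load reaches gate~2 at $\Lambda_1+O(\eta)$, after the first pulse there. It has reference waits $(w_1',w_2')$ and moves to slot $j+M+1$. All four pulses precede the next slot by at least $c\eps$, and Lemma~\ref{le:packet} keeps the packets narrow. Thus we can delay any chosen part of each packet by one slot.

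\underline{Measurement.} Run two rounds in which no load is delayed. Shift the gate-2 pulses of these rounds slightly, so that in real time none coincides with a gate-1 pulse. A small enough shift keeps the offsets below $2\eta$. In the second round, the jump of $N_\uparrow$ at each adjustable pulse gives the mass of the corresponding packet.

\underline{Transport.} Renumber the following slots from 1, and let $y_j$ be the mass in slot $j$. The values $y_1,\dots,y_M$ are now known. Put $S_j=y_1+\dots+y_j$, $S_0=0$, and
\[
E_j=S_j-\frac jM-\min_{0\le i\le M}\Big(S_i-\frac iM\Big).
\]
Folding preserves the masses of the cells, so $0\le E_j\le D(\mu_0)+O(\eta)$ for $0\le j\le M$.

In slot $j\ge1$, delay the mass $z_j=\min\{y_j,E_j\}$. Then $S_{j+M}=1+S_j-z_j$, and hence
\[
E_{j+M}=E_j-z_j=\max\{E_{j-1}-1/M,\,0\}.
\]
So $E$ stays non-negative and vanishes after at most $(M+1)(MD(\mu_0)+2)$ slots. This takes a time $D(\mu_0)/\eps+O(1)$. From then on $z_j=0$ and $y_j=1/M$. The next $M$ slots contain each load once and lie within $O(\eta)$ of a lattice of spacing $\Lambda$. Lemma~\ref{le:unfold} completes the proof.
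\end{proof}

\section{Mixing of an Unknown Ensemble}

The preceding broadcasts are tuned to the load. Ballistic mixing does not require such tuning. Fix a unit of time and an integer $A\ge2$. Let $\mathcal K_A$ be the class of loads that satisfy Eq.~\eqref{eq:hyp} and
\[
1\le\tau\le A,\qquad 1/A\le\varphi_i'\le A\ \text{ on }[0,1/A].
\]
In this section constants depend only on $A$.

\begin{theorem}\label{th:univ}
Let $r\ge r_0(A)$ and $r^{-1/5}\le\zeta\le1/2$. There is an open-loop broadcast, depending only on $A$, $r$ and $\zeta$, of duration
\begin{equation}
T\le C\,r\log(1/\zeta),
\end{equation}
with the following properties for every load in $\mathcal K_A$ and every $\mu_0$.

(i) Given the past, each wait is either at most $1/r$ or dominated by an exponential time of mean $1/r$.

(ii) At time $T$ all loads are in the zone, and $D(\mu_T)\le\zeta$.

(iii) At all times $D(\mu_t)\le D(\mu_0)+\zeta$.
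\end{theorem}

The theorem applies to any mixture of load types, with any correlation between type and initial phase. After time $T$ the total consumption stays within a fraction $\zeta$ of the installed power from its steady value. Any control satisfying (i) has $\mathbb E\,\xi(T)\le C(T+1)/r$. By Eq.~\eqref{eq:lim1}, the order $r$ is therefore optimal. It should be compared with the order $r^2$ in Proposition~\ref{pr:mfc}.

The broadcast is a sequence of \emph{epochs} $(i,\Lambda,L)$, with $1/(r+1)\le\Lambda\le1/r$. Put $n=\lceil\sqrt r\,\rceil$ and $B=A(n+3)$. During an epoch the other gate is open, and gate $i$ goes through three stages:

1) It has the constant rate $r$ for a time $B$.

2) It is closed except for full pulses, called \emph{ticks}, at the times $B+k\Lambda$, $0\le k\le L/\Lambda$.

3) It is open for a time $AB$.

No wait exceeds $B$, and $\varphi_i(u)\le Au$ by concavity. So every load is in the zone at the end of an epoch. We now drop the index $i$.

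\begin{lemma}[An epoch is nearly a random rotation]\label{le:rot}
For each load and epoch there is a law $\nu$ with the following property. From any initial phase, the lag gained in the epoch can be coupled with $Y\sim\nu$ so that they differ by $O(r^{-1/2}\log r)$, except with probability $O(r^{-1/4}\log r)$. The same holds for an epoch stopped at any fixed time.
\end{lemma}

\begin{proof}
Let $a$ be the first arrival at the gate after time $B$, and let $u=(B-a)\bmod\Lambda$. We first show that $u$ is nearly uniform.

Imagine that the rate $r$ is kept forever. The arrivals then obey $X_{k+1}=X_k+\tau+\psi(U_k)$, with $X_1\in[0,\tau]$ and independent exponential waits $U_k$. On $[0,\Lambda]$ the density of $\psi(U_k)$ is at least $r/[e(1+A)]$. We may therefore mark each excursion independently, with probability $q=1/[2e(1+A)]$, in such a way that marked excursions are uniform on $[0,\Lambda]$.

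Except with probability $O(r^{-1/2})$, at least $qn/2$ of the first $n$ excursions are marked, and $U_k\le r^{-1}\log r$ for all $k\le B+1$. Marked excursions satisfy the last bound automatically. On this event, the excursions begun in stage 1 have total length $O(r^{-1/2}\log r)$, and $X_{n+1}<B-1$.

Condition on the marks and on all excursions except the marked ones among the first $n$. Write the sum of the latter as $V+Z$, where $V$ is the first of them. Then $X_k=x_k+Z+V$ for $k>n$, with fixed numbers $x_k$ at least 1 apart. The variable $Z$ lies in $[0,1/2]$. As a sum of at least $cn$ independent uniform variables, it has density at most $C/(\Lambda\sqrt n)$.

Consider the event that $B\in x_k+Z+[0,\Lambda+U_k]$ for some $k>n$. At most one $k$ can contribute, so its probability is $O(n^{-1/2}\log r)$. It does not depend on $V$. Outside this event the load is not waiting at time $B$, so the imagined and actual dynamics agree until time $a$. Moreover $a=x_k+Z+V$ with an index $k$ that does not depend on $V$. Hence $u$ is conditionally uniform. We can thus couple $u$ with a uniform variable $U$ on $[0,\Lambda)$ so that $u=U$, except with probability $O(r^{-1/4}\log r)$.

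Under the ticks, successive waits obey
\begin{equation}
u\mapsto u'=(-\tau-\varphi(u))\bmod\Lambda .\label{eq:tick}
\end{equation}
If the ticks went on forever, the lag gained during $[a,a+s]$ would be a function $F(u,s)$ of $u$ and $s$ only. On our good event $a-B\le A+1$, and under the ticks any bounded time interval contributes $O(\Lambda)$ to the lag. So $Y=F(U,L)$ has the required property. For an epoch stopped after a time $s$ of stage 2, take $Y=F(U,s)$. If it is stopped in stage 1, take $Y=0$.
\end{proof}

\begin{lemma}[Two periods]\label{le:two}
Suppose that $\varphi'(0)\le1$ and that $\alpha\doteq(-\tau)\bmod\Lambda$ lies in $[\Lambda/(4A),\Lambda/(2A)]$. Then the variable $Y$ of Lemma~\ref{le:rot} can be taken to be
\[
\frac{L\alpha}{\tau+\alpha}\quad\text{or}\quad\frac{L(\alpha+\Lambda)}{\tau+\alpha+\Lambda},
\]
with probabilities $p$ and $1-p$, where $1/(4A)\le p\le1/2$.
\end{lemma}

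\begin{proof}
Concavity gives $\varphi(u)\le u$. If $\varphi(u)\le\alpha$, then Eq.~\eqref{eq:tick} gives $u'=\alpha-\varphi(u)$, and so $\varphi(u')\le\alpha$. Such a load is released once every $\tau+\alpha$ for as long as the ticks last.

If $\varphi(u)>\alpha$, then $u'=\alpha+\Lambda-\varphi(u)$. Put $\theta=\varphi(\Lambda)/\Lambda\in[1/A,1]$. Since $\varphi(u)<\theta\Lambda$ and $\theta\Lambda\ge\alpha$, concavity gives
\[
\varphi(u')\ge\theta u'>\theta\alpha+(1-\theta)\theta\Lambda\ge\alpha .
\]
Such a load is released once every $\tau+\alpha+\Lambda$.

In the two cases $F(u,L)$ takes the stated values, up to $O(\Lambda)$. The first case has probability $p=\varphi^{-1}(\alpha)/\Lambda$, and $\alpha\le\varphi^{-1}(\alpha)\le A\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:univ}]
Let $k_*$ and $m$ be integers to be chosen. Define
\begin{align*}
1/\Lambda^{(l)}&=r+l/(4A^2),&&0\le l\le4A^2,\\
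L_j&=A^2r\,2^{-j},&&0\le j\le\lceil\log_2(4A^2k_*)\rceil .
\end{align*}
For each gate $i$ and all $l,j$, run the epoch $(i,\Lambda^{(l)},L_j)$ a total of $m+j$ times, in any order. Property (i) is immediate.

Fix a load. Let $Y_{\rm tot}$ be the sum of independent variables $Y$, one for each epoch. Let $\nu_{\rm tot}$ be its law modulo $\tau$, with Fourier coefficients $\hat\nu(k)$.

By Eq.~\eqref{eq:c1c2}, some gate $i$ has $\varphi_i'(0)\le1$. As $l$ increases, $\tau/\Lambda^{(l)}$ advances in steps of at most $1/(4A)$, and by at least 1 in total. Hence Lemma~\ref{le:two} applies to some pair $(i,l)$, for every $j$. Its two values of $Y$ differ by $\tau\beta2^{-j}$, where for large $r$
\[
\beta=\frac{A^2r\Lambda^{(l)}}{(\tau+\alpha)(\tau+\alpha+\Lambda^{(l)})}\in[1/2,A^2].
\]

Given $1\le k\le k_*$, choose $j\ge0$ with $k\beta2^{-j}\in(1/4,1/2]$. Then $k\le2^j<4A^2k$, so this $j$ occurs in the schedule. Each of the corresponding $m+j$ epochs contributes to $\hat\nu(k)$ a factor of modulus at most
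\[
\sqrt{1-2p(1-p)}\le\kappa\doteq\sqrt{1-1/(4A)} .
\]
All other factors have modulus at most 1. Thus $|\hat\nu(k)|\le\kappa^mk^{-\log_2(1/\kappa)}$.

The Erd\H{o}s--Tur\'an inequality for probability measures on the circle \cite{NP} states that, with an absolute constant $C$,
\[
D(\nu_{\rm tot})\le C\Big(\frac1{k_*}+\sum_{k=1}^{k_*}\frac{|\hat\nu(k)|}k\Big).
\]
The right side is $O(1/k_*+\kappa^m)$. It is at most $\zeta/2$ for suitable $k_*=O(1/\zeta)$ and $m=O(\log(1/\zeta))$. There are then $O(\log^2r)$ epochs, of total duration
\[
O\Big(r\sum_j(m+j)2^{-j}+\sqrt r\log^2r\Big)=O\big(r\log(1/\zeta)\big).
\]

Now apply Lemma~\ref{le:rot} to the epochs in turn. The conditional law of each $Y$ does not depend on the past, so these variables are independent of one another and of $\Theta(0)$. Summing the errors gives $\xi(T)=Y_{\rm tot}+O(r^{-1/2}\log^3r)$, except with probability $O(r^{-1/4}\log^3r)$. These errors change the discrepancy by $o(r^{-1/5})$, which is at most $\zeta/2$.

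The discrepancy is convex and invariant under rotations and reflections. The law of $\Theta(0)+T-Y_{\rm tot}$ therefore has discrepancy at most $\min\{D(\mu_0),D(\nu_{\rm tot})\}$. This proves (ii). The same argument, stopped at time $t$, proves (iii).
\end{proof}

\section{Conclusion}

For identical, known, noise-free loads that do not switch inside their comfort zone, Eq.~\eqref{eq:opt} gives the trade-off between recovery time and comfort to leading order. Memoryless loads listening to a common signal mix as fast, to this order, as individually controlled ones. The meter shortens the recovery by the factor $D(\mu_0)$, and so gains nothing at leading order in the worst case. The passage from diffusive to ballistic mixing comes from the time dependence of the broadcast. It survives when the loads are heterogeneous and known only to lie in a bounded class.

Several questions remain. We have neglected thermal noise, as \cite{MC} does. Enough noise will move loads between the two waves, and we have not located the crossover back to diffusive mixing. Theorem~\ref{th:meter} assumes an exact meter. Theorem~\ref{th:univ} is asymptotic in $r$, controls the discrepancy rather than the total variation, and has constants that we did not optimize. We do not know whether the sharp constant of Theorem~\ref{th:blind} can be attained without knowing the load.

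\end{document}
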